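\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\bp{\mathbf{p}}
\def\cR{\mathcal{R}}
\def\cI{\mathcal{I}}
\def\hM{\widehat{M}}
\def\tM{\widetilde{M}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}

\begin{document}
\title{Sharp Minimax Risk of Missing Mass Estimation\\ from Unknown Sticky Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sticky channel repeats each of its i.i.d.\ inputs one or more times, and so hides how many inputs there were. We construct an estimator of missing mass that uses no information about the channel and is minimax up to an absolute constant for every repetition law and every output length $n$. The minimax mean squared error is $\Theta(E[1/T])$, where $T$ is the number of inputs. For geometric repetitions with stickiness $\alpha$, the minimax risk is $(K+o(1))/(n(1-\alpha))$ as $n(1-\alpha)\to\infty$, and the same estimator attains it. Here $K=0.6080\ldots$ is the i.i.d.\ minimax constant, recently identified by Yi and You. We also obtain the exact constant for every repetition law with $E[R\ln R]<\infty$. When the repetitions may depend on the inputs, even adversarially, the rate in terms of the number of inputs is unchanged, but the best constant rises from $K$ to exactly $1$.
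\end{abstract}

\section{Introduction}
The missing mass of a sample is the chance that a fresh draw shows a new letter. It is needed for smoothing language models \cite{Chen1996} and for judging the coverage of ecological surveys \cite{Chao1992}. The Good--Turing (GT) estimator \cite{Good1953} divides the number of letters seen once by the number of draws.

For $t$ independent and identically distributed (i.i.d.) draws, the minimax mean squared error (MSE) is of order $1/t$ \cite{Rajaraman17}. Acharya et al.\ \cite{Acharya18} proved that the worst case MSE of GT is $(K+o(1))/t$, where
\begin{equation}
K\triangleq\max_{0\le r\le1}\kappa(r)=0.6080\ldots,\qquad \kappa(r)\triangleq r+r\ln(1/r)-r^2. \label{eq:K}
\end{equation}
They gave a minimax lower bound with constant $0.570$. Yi and You \cite{YiYou26} closed the gap by showing that $K$ is the minimax constant.

Repeated readings of a sample, as occur in DNA storage and sequencing, are modelled by sticky channels. Such channels were considered for distribution estimation in \cite{Farnoud09,Farnoud12}, and Poisson repetitions were considered for support estimation in \cite{Chien21}. Chandra, Thangaraj and Rajaraman \cite{Chandra22} posed the missing mass problem for $n$ outputs of a geometric sticky channel with known stickiness $\alpha$. Their upper bound has order $1/(n(1-\alpha)^2)$, and the leading term of their lower bound has order $1/(n(1-\alpha))$. Random duplications were treated later in \cite{Chandra24}.

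The output of the geometric channel is a Markov chain with mixing time $T_{\rm mix}=O(1/(1-\alpha))$. For general chains, windowed GT attains the rate $T_{\rm mix}/n$ up to a logarithm \cite{Pananjady24}. Skorski \cite{Skorski26} removed the logarithm, with an estimator that is given a bound on $T_{\rm mix}$. This settles the order of the risk for the geometric channel, but not the constant. For other repetition laws the output is in general not Markov, and it may mix arbitrarily slowly.

In this paper, we find the constant for the geometric channel and the rate for every repetition law. One estimator with no tuning parameter attains all of them. We also find the exact price of letting the repetitions depend on the letters.

\subsection{Preliminaries}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ \emph{inputs} with law $\bp$. Suprema over $\bp$ run over all finitely supported laws on $\{0,1,\ldots\}$. Let $c_x$ be the count of $x$ in $Y^t=(Y_1,\ldots,Y_t)$, and let $\phi_j$ be the number of letters with $c_x=j$. The missing mass is
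$$M_0(Y^t)\triangleq\sum_xp_x\,I(c_x=0).$$
The law Geo$(\beta)$ gives mass $\beta(1-\beta)^{j-1}$ to $j\ge1$, and $(t)_m\triangleq t(t-1)\cdots(t-m+1)$.

A \emph{sticky channel} consists of a random integer $T\ge1$, independent of the inputs, and random integers $R_1,\ldots,R_T\ge1$, which may depend on the inputs in any way. Its output $X$ is $R_1$ copies of $Y_1$, then $R_2$ copies of $Y_2$, and so on up to $Y_T$. An estimator is a function of $X$, and its target is $M_0\triangleq M_0(Y^T)$. In particular, $T$ is not observed.

Our main example is the channel $C(n,\mu)$, where $\mu$ is a law on $\{1,2,\ldots\}$. It repeats the inputs $R'_1,R'_2,\ldots$ times, i.i.d.\ with law $\mu$ and independently of the inputs, and keeps the first $n$ outputs. Its minimax risk, with $\mu$ known, is
$$\cR^*_{n,\mu}\triangleq\inf_{\hM_0}\sup_{\bp}E[(\hM_0(X)-M_0)^2].$$
For $\mu=\text{Geo}(1-\alpha)$, $0\le\alpha<1$, this is the risk studied in \cite{Chandra22}, and we write $\cR^*_{n,\alpha}$. We write $\cR^*_t$ for the minimax risk from $t$ i.i.d.\ samples. The result of Yi and You that we use is \cite[Theorem 2.1]{YiYou26}:
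\begin{equation}
\lim_{t\to\infty}t\,\cR^*_t=K. \label{eq:iid}
\end{equation}

\subsection{Exchangeable nature of the repetitions}
Call a sticky channel \emph{exchangeable} if $(T,R_1,\ldots,R_T)$ is independent of the inputs and, given $T$, the variables $R_1,\ldots,R_{T-1}$ are exchangeable. This property takes the place of the Markov property in our analysis.

Every $C(n,\mu)$ is exchangeable. Indeed, put $\Sigma_s=R'_1+\cdots+R'_s$. Then $T=\min\{s:\Sigma_s\ge n\}$, and $R_s=R'_s$ for $s<T$. The event $\{T=t\}=\{\Sigma_{t-1}<n\le\Sigma_t\}$ is symmetric in $R'_1,\ldots,R'_{t-1}$.

\subsection{Estimators for $M_0$ based on runs}
A \emph{run} is a maximal block of equal letters. Let $D$ be the number of distinct letters in $X$, and set
$$k\triangleq\lceil\ln D\rceil,\qquad b\triangleq D^{2/5}.$$
An observed letter, and each of its runs, is \emph{rare} if the letter has at most $k$ runs. It is \emph{single} if the letter has exactly one run. We use the following statistics.
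\begin{enumerate}
\item $\widehat G$ and $\widehat\phi$ are the numbers of rare and of single runs, and $\widehat N\triangleq\widehat G+b$.
\item A \emph{gap} is the possibly empty part of $X$ between two consecutive rare runs. Gap $j$ has length $\ell_j$, and $\widehat A$ is the number of empty gaps.
\item $\cI$ is the set of single runs, leaving out the last run of $X$. Run $i\in\cI$ has length $\rho_i$.
\end{enumerate}
For $D\ge10$, define
\begin{equation}
\hM_1\triangleq\frac{\widehat\phi\,\widehat A}{\widehat N^2},\qquad
\hM_2\triangleq\frac1{\widehat N^3}\sum_{i\in\cI}\sum_{j\ne l}\frac{\rho_i}{\rho_i+\ell_j+\ell_l},\qquad
\hM\triangleq\frac{\hM_1+\hM_2}2, \label{eq:est}
\end{equation}
where the inner sum is over ordered pairs of distinct gaps. For $D<10$, set all three to $0$. They take values in $[0,1]$.

To see the idea, suppose that $T=t$ and that each rare run comes from one input. The rare inputs occupy a random fraction $g=\widehat G/t$ of the input positions, so a gap is empty with probability $g$. Less obviously, the ratio $\rho_i/(\rho_i+\ell_j+\ell_l)$ also has mean $g$, \emph{whatever the repetition law}. Thus $\hM_1$ and $\hM_2$ both imitate the GT estimate $\phi_1/t$ of the hidden input.

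The estimator $\hM_1$ ignores the run lengths, as does the alternating sequence of \cite{Farnoud09,Farnoud12}. Its count $\widehat A$ is a form of the runs statistic of \cite{Wald40}. Empty gaps become scarce when $g$ is small, and $\hM_2$ is then needed to reach the constant $K$.

\section{Results}
We begin with upper bounds that are uniform over distributions and channels.

\begin{theorem}\label{thm:ub}
There is a universal sequence $\epsilon_t\to0$ such that the following hold for all $\bp$.
\begin{enumerate}
\item[(a)] For every exchangeable sticky channel, $E[(\hM-M_0)^2]\le E[(K+\epsilon_T)/T]$.
\item[(b)] For every sticky channel, $E[(\hM_1-M_0)^2]\le E[(1+\epsilon_T)/T]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Section \ref{sec:ub}.
\end{proof}

Neither constant can be lowered. Let $C_0(t,\beta)$ be the channel with $T=t$ that repeats each input equal to $0$ an independent Geo$(\beta)$ number of times, and passes every other input once.

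\begin{theorem}\label{thm:lb}
\leavevmode
\begin{enumerate}
\item[(a)] For all $n$ and $\mu$, $\cR^*_{n,\mu}\ge E[1/T]/36$.
\item[(b)] Suppose that, along a sequence of channels $C(n,\mu)$, we have $T/\tau\to1$ in probability for some numbers $\tau\to\infty$. Then $\liminf\tau\,\cR^*_{n,\mu}\ge K$.
\item[(c)] For every function $\hM_0$ on finite strings,
$$\limsup_{t\to\infty}\ t\sup_{\bp,\ 0<\beta\le1}E_{C_0(t,\beta)}[(\hM_0(X)-M_0)^2]\ge1.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Section \ref{sec:lb}. Only part (b) uses \eqref{eq:iid}.
\end{proof}

By Theorems \ref{thm:ub}(b) and \ref{thm:lb}(c), the minimax constant over all sticky channels is $1$. A single letter with its own unknown stickiness is already as harmful as an adversary. For the channels $C(n,\mu)$ we obtain the following.

\begin{corollary}\label{cor:main}
The estimator $\hM$ attains each of the following.
\begin{enumerate}
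\item[(a)] For all $n$ and $\mu$, $\cR^*_{n,\mu}=\Theta(E[1/T])$, with absolute constants.
\item[(b)] As $n(1-\alpha)\to\infty$, with $\alpha$ allowed to vary with $n$,
$$\cR^*_{n,\alpha}=\frac{K+o(1)}{n(1-\alpha)}.$$
\item[(c)] If $\mu$ is fixed and $R\sim\mu$ has $E[R\ln R]<\infty$, then $n\,\cR^*_{n,\mu}\to K\,E[R]$.
\item[(d)] If $\mu$ is fixed and $\Pr(R\ge x)=\Theta(x^{-\sigma})$ with $0<\sigma<1$, then $\cR^*_{n,\mu}=\Theta(n^{-\sigma}\ln n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Appendix \ref{app:cor}.
\end{proof}

Part (b) replaces the two bounds of \cite{Chandra22} by an asymptotic equality, and shows that knowing $\alpha$ has no first-order minimax value. Part (c) gives the constant $K(1+q)$ when each input is duplicated with probability $q$. Laws $\mu$ with an atom at $0$, such as Poisson repetitions, are covered too. The surviving inputs are then still i.i.d., so one may condition $\mu$ on $R\ge1$.

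\section{Proof of Theorem \ref{thm:ub}}\label{sec:ub}
Since $T$ is independent of the inputs, we condition on $T=t$. All errors are at most $1$. It therefore suffices to bound $t$ times the MSE by $K+o(1)$ in (a) and by $1+o(1)$ in (b), uniformly as $t\to\infty$.

\subsection{Removing the channel}
The runs of $X$ correspond one to one to those of $Y^t$. We may thus regard runs and gaps as sets of inputs, and $\hM_1$ is a function of $Y^t$ alone.

For $\hM_2$, give input $s$ a \emph{clock} $U_s$, where the $U_s$ are i.i.d.\ uniform on $[0,1]$ and independent of the inputs. The clock of a set of inputs is the minimum of their clocks, and is $\infty$ for the empty set. Let $\widehat S$ count the triples $(i,j,l)$, $i\in\cI$, $j\ne l$, for which run $i$ has a smaller clock than both gaps $j$ and $l$. Put $\hM_2^\circ\triangleq\widehat S/\widehat N^3$ (or $0$ if $D<10$) and $\hM^\circ\triangleq(\hM_1+\hM_2^\circ)/2$.

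\begin{lemma}\label{lem:clock}
For every exchangeable channel, $E[(\hM-M_0)^2\mid T=t]\le E[(\hM^\circ-M_0(Y^t))^2]$.
\end{lemma}
\begin{proof}
Given the inputs and the repetitions, first use independent exponential clocks of rates $R_s$ in place of the $U_s$. The clock of a run or a gap is then exponential, with rate equal to its length in $X$. By the usual race of exponentials, run $i$ beats gaps $j$ and $l$ with probability $\rho_i/(\rho_i+\ell_j+\ell_l)$. So $\hM$ is the conditional mean of $\hM^\circ$, and Jensen's inequality gives the bound for these clocks.

Input $t$ lies in no gap and in no run of $\cI$. Hence $\hM^\circ$ depends only on $Y^t$ and on the relative order of the first $t-1$ clocks. Given $T=t$, these clocks are exchangeable, almost surely distinct, and independent of $Y^t$. Their order is therefore uniformly random, just as for the $U_s$.
\end{proof}

From here on the channel plays no role.

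\subsection{Comparison with Good--Turing on the input}
Write $E_c$ and $\Pr_c$ for expectation and probability given the counts $(c_x)$. Under $\Pr_c$ the $t$ inputs are in uniformly random order, and $D$, $k$, $b$ are fixed. Call a letter, and each of its inputs, \emph{light} if $1\le c_x\le k$. With $G$ the number of light inputs, put
$$N\triangleq G+b,\qquad g\triangleq G/t,\qquad h\triangleq1-g,\qquad f_j\triangleq\phi_j/t,\qquad r\triangleq\phi_1/G,$$
where $r=0$ if $G=0$. For $t\ge2$ we have $r\in[0,1]$ and $f_1=gr$. Let $e_t\triangleq f_1-M_0(Y^t)$ be the error of GT. The first statement below goes back to \cite{Rajaraman17}.

\begin{lemma}\label{lem:gt}
Let $\Delta\triangleq\max\{0,\,2f_2-gr\ln(1/r)\}$. Uniformly in $\bp$, as $t\to\infty$,
$$t\,E[e_t^2]=E[f_1+2f_2-f_1^2]+o(1),\qquad E[\Delta]=o(1).$$
\end{lemma}
\begin{proof}
Appendix \ref{app:gt}.
\end{proof}

Next we define ideal versions of the estimators, in which light inputs replace rare runs. An \emph{ideal gap} is the set of inputs between two consecutive light inputs. Let $H_j$ and $W_j$ be the size and the clock of ideal gap $j$. A \emph{singleton} is an input whose letter has count $1$. For a singleton $i$ with clock $U_i$, and for $j\ne l$, set
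$$A_j\triangleq I(H_j=0),\qquad S_{ijl}\triangleq I(U_i<\min\{W_j,W_l\}),\qquad A\triangleq\sum_jA_j,\qquad S\triangleq\sum_i\sum_{j\ne l}S_{ijl}.$$
Define $\tM_1\triangleq\phi_1A/N^2$, $\tM_2\triangleq S/N^3$ and $\tM\triangleq(\tM_1+\tM_2)/2$. Their variances involve the function
\begin{equation}
u(h)\triangleq\frac{13}{12}h-\sum_{m\ge2}\frac{m+6}{m(m+1)(m+2)}h^m,\qquad0\le h\le1. \label{eq:u}
\end{equation}

\begin{lemma}\label{lem:ideal}
For $i=1,2$, $\ 0\le f_1-E_c[\tM_i]\le(3b+3)/t$. As $D\to\infty$, uniformly in $t$ and the counts,
$$t\Var_c(\tM_1)\le r^2(h-gh)+o(1),\qquad t\Var_c(\tM)\le r^2(u(h)-gh)+\frac{rh^2}{12}+o(1).$$
\end{lemma}
\begin{proof}
Appendix \ref{app:ideal}.
\end{proof}

\begin{lemma}\label{lem:close}
As $D\to\infty$, uniformly in $t$ and the counts, $t\,E_c[(\hM_1-\tM_1)^2]\to0$ and $t\,E_c[(\hM_2^\circ-\tM_2)^2]\to0$.
\end{lemma}
\begin{proof}
Appendix \ref{app:close}.
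\end{proof}

Samples with few distinct letters need a separate bound.

\begin{lemma}\label{lem:few}
Fix $D$. As $t\to\infty$, uniformly in the counts, $E_c[\hM_1]$ and $E_c[\hM^\circ]$ are $O(1/t)$, and
$$t\,E_c[\hM_1^2]\le1+o(1),\qquad t\,E_c[(\hM^\circ)^2]\le\tfrac12+o(1).$$
\end{lemma}
\begin{proof}
Appendix \ref{app:few}.
\end{proof}

The last lemma says that the variance added by not knowing $t$ never exceeds the amount by which GT falls below its worst case.

\begin{lemma}\label{lem:ineq}
For all $r,h\in[0,1]$, $\ (1-h)\kappa(r)+r^2u(h)+rh^2/12\le K$.
\end{lemma}
\begin{proof}
Appendix \ref{app:ineq}.
\end{proof}

\subsection{Combining the bounds}
The error $e_t$ is a function of the counts. Expanding the square and using Lemma \ref{lem:gt},
\begin{equation}
t\,E[(\hM^\circ-M_0(Y^t))^2]=E[\Gamma]+2t\,E\big[e_t\,(E_c[\hM^\circ]-f_1)\big]+o(1), \label{eq:dec}
\end{equation}
where $\Gamma\triangleq f_1+2f_2-f_1^2+t\,E_c[(\hM^\circ-f_1)^2]$. Since $f_1=gr$ and $g+h=1$,
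\begin{equation}
f_1+2f_2-f_1^2-r^2gh\le g\kappa(r)+\Delta. \label{eq:id}
\end{equation}

Fix $\epsilon>0$, and note that $(3b+3)/\sqrt t\le6D^{-1/10}$ because $D\le t$. By Lemmas \ref{lem:ideal}, \ref{lem:close} and \ref{lem:ineq} and by \eqref{eq:id}, there is a $D_1$ such that
\begin{equation}
\sqrt t\,\big|E_c[\hM^\circ]-f_1\big|\le\epsilon,\qquad\Gamma\le K+\Delta+\epsilon \label{eq:both}
\end{equation}
whenever $D>D_1$. If $D\le D_1$, then $f_1,f_2\le D_1/t$, and Lemma \ref{lem:few} gives \eqref{eq:both} for all large $t$, since $K>1/2$. Lemma \ref{lem:gt} gives $tE[e_t^2]\le1+o(1)$ and $E[\Delta]=o(1)$. Hence \eqref{eq:dec} is at most $K+3\epsilon+o(1)$, uniformly in $\bp$. With Lemma \ref{lem:clock}, this proves (a).

For (b), repeat the argument with $\hM_1$ in place of $\hM^\circ$ and $1$ in place of $K$. Lemma \ref{lem:ineq} is replaced by $g\kappa(r)+r^2h\le gK+h\le1$. \qed

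\section{Proof of Theorem \ref{thm:lb}}\label{sec:lb}
We may assume that estimators take values in $[0,1]$. As in \cite{Rajaraman17,Chandra22}, we use distributions with one heavy letter: $\bp(q,L)$ gives mass $1-q$ to $0$ and mass $q/L$ to each of $1,\ldots,L$. Let $V$ be the number of nonzero inputs in $Y^T$. If $0$ occurs in $Y^T$, then $|M_0-q|\le V/L$.

\subsection{A bound for all $n$ and $\mu$}
Let $q$ be uniform on $[0,1]$, and reveal $T$ and $Y^T$ to the estimator. Given $T=t$, the count $V$ is uniform on $\{0,\ldots,t\}$, and the posterior of $q$ is Beta$(V+1,t-V+1)$. Restrict to $V<t$ and use $V\le n$. The Bayes risk given $T=t$ is then, up to an error of $2n/L$, at least
$$\frac1{t+1}\sum_{j=0}^{t-1}\frac{(j+1)(t-j+1)}{(t+2)^2(t+3)}=\frac1{6(t+2)}-\frac1{(t+2)^2(t+3)}\ge\frac1{12(t+2)}\ge\frac1{36t}.$$
Averaging over $T$ and letting $L\to\infty$ proves (a).

\subsection{Transferring the i.i.d.\ constant}
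We cannot apply \eqref{eq:iid} conditionally on $T$, since the worst distribution depends on $t$. Moreover, $M_0(Y^t)$ can move by much more than $\tau^{-1/2}$ over the likely values of $T$. We use GT to track this movement. A related step, from Poisson to fixed sample size, appears in \cite{YiYou26}.

\begin{lemma}\label{lem:incr}
There is an absolute constant $C$ such that $E[(e_t-e_s)^2]\le C(t-s)/t^2$ for all $\bp$ and all integers $s\ge1$ with $t/2\le s\le t$.
\end{lemma}
\begin{proof}
Appendix \ref{app:incr}.
\end{proof}

Fix $\epsilon\in(0,1/2)$. Put $t=\lceil(1+\epsilon/2)\tau\rceil$ and $F=\{(1-\epsilon)t\le T\le t\}$, so that $\Pr(F)\to1$. Let $\hM_0$ be any estimator for $C(n,\mu)$. Given an i.i.d.\ sample $Y^t$, draw $(T,R_1,\ldots,R_T)$ from its law conditioned on $F$, form $X$, and estimate $M_0(Y^t)$ by
$$\hM_0(X)+\phi_1(Y^t)/t-\phi_1(Y^T)/T.$$
The error of this estimate is $(\hM_0(X)-M_0(Y^T))+(e_t-e_T)$. Randomisation does not lower the minimax MSE, so Minkowski's inequality and Lemma \ref{lem:incr} give
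$$\sqrt{t\,\cR^*_t}\le\sqrt{t\,\cR^*_{n,\mu}/\Pr(F)}+\sqrt{C\epsilon}.$$
Now apply \eqref{eq:iid} and let $\epsilon\to0$. This proves (b).

\subsection{One letter with its own stickiness}
Suppose that the MSE of $\hM_0$ on $C_0(t,\beta)$ is at most $c/t$ for all $\bp$, all $\beta$ and all $t\ge t_0$. We show that $c\ge1$, using a prior under which the run lengths carry no information.

Fix $0<\theta_0<\theta_1<1/2$. Draw $\theta$ from a smooth density on $[\theta_0,\theta_1]$ that vanishes at the endpoints and has finite Fisher information $I_0$. For small $\delta>0$, take $\bp=\bp(q,L)$ and the channel $C_0(T,\beta)$ with
$$q=\frac{(1-\delta)\theta}{1-\delta\theta},\qquad L=\lceil\delta^{-2}\rceil,\qquad\beta=\frac{\theta_0}\theta,\qquad\Pr(T=t\mid\theta)=\delta\theta(1-\delta\theta)^t,\quad t\ge0.$$
If $T=0$, the output is empty and we let $\hM_0=0$. By assumption, as $\delta\to0$,
\begin{equation}
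E[(\hM_0-M_0)^2]\le t_0\delta+c\sum_{t\ge1}\frac{\delta\theta_1(1-\delta\theta_0)^t}t=(c\,\theta_1+o(1))\,\delta\ln(1/\delta). \label{eq:up}
\end{equation}

Given $\theta$, the string $Y^T$ is produced by independent steps. Each step writes $0$ with probability $1-\theta$, writes a uniform nonzero letter with probability $(1-\delta)\theta$, and stops with probability $\delta\theta$. Thus $\Pr(V=j\mid\theta)=\delta(1-\delta)^j$, which is free of $\theta$.

Given $\theta$ and $V$, the $V+1$ stretches of zeros around the nonzero inputs are independent. Each is empty with probability $\theta$, and otherwise has Geo$(\theta)$ inputs. In the latter case its length in $X$ is Geo$(\theta\beta)=\text{Geo}(\theta_0)$, again free of $\theta$. So, given $V$, the law of $X$ depends on $\theta$ only through $V+1$ Bernoulli$(\theta)$ variables.

The van Trees inequality \cite{Gill95} says that the Bayes MSE is at least the reciprocal of the sum of the mean Fisher information and $I_0$. Applying it given $V$,
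\begin{equation}
E[(\hM_0-\theta)^2]\ge\sum_{j\ge0}\frac{\delta(1-\delta)^j}{\frac{j+1}{\theta_0(1-\theta_0)}+I_0}=(\theta_0(1-\theta_0)+o(1))\,\delta\ln(1/\delta). \label{eq:low}
\end{equation}
The letter $0$ is absent with probability $E[\theta^{V+1}]\le\delta$. Also $|q-\theta|\le\delta$ and $E[V^2]/L^2\le2\delta^2$. Hence $E[(M_0-\theta)^2]=O(\delta)=o(\delta\ln(1/\delta))$. By Minkowski's inequality, \eqref{eq:up} and \eqref{eq:low} force $c\ge\theta_0(1-\theta_0)/\theta_1$. Letting $\theta_1\downarrow\theta_0$ and then $\theta_0\downarrow0$ proves (c). \qed

\section{Conclusion and Future Directions}
Missing mass can be estimated from a sticky channel without modelling the channel. For exchangeable repetitions, one estimator meets the first-order worst case guarantee of GT run on the hidden input. Dependence of the repetitions on the letters costs a factor of exactly $1/K\approx1.64$. We have not tried to optimise $\epsilon_t$ or the choices of $k$ and $b$.

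Two questions remain open. For heavy-tailed repetitions, $T$ does not concentrate, and Corollary \ref{cor:main}(d) gives the rate but not the constant. Also, if letter-dependent repetitions are cut off at a fixed output length, then $T$ depends on the inputs, and Theorem \ref{thm:ub} does not apply.

\appendices

\section{Proof of Corollary \ref{cor:main}}\label{app:cor}
Part (a) follows from Theorems \ref{thm:ub}(a) and \ref{thm:lb}(a), since $\epsilon_t$ is bounded.

For (b), $T-1$ is Binomial$(n-1,1-\alpha)$. With $\tau=n(1-\alpha)$, we have $E[1/T]=(1-\alpha^n)/\tau$ and $T/\tau\to1$ in probability. For fixed $t_0$, the Chernoff bound gives $\Pr(T\le t_0)=o(1/\tau)$, so $E[\epsilon_T/T]=o(1/\tau)$. Now use Theorems \ref{thm:ub}(a) and \ref{thm:lb}(b).

For (c), the strong law gives $n/T\to E[R]$ almost surely. Moreover $n/T\le\sup_s\Sigma_s/s$. This supremum is integrable by Doob's $L\log L$ inequality for the reverse martingale $\Sigma_s/s$. Dominated convergence gives $nE[(K+\epsilon_T)/T]\to KE[R]$. Theorem \ref{thm:lb}(b) with $\tau=n/E[R]$ gives the converse.

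For (d), $T\le s$ holds exactly when $\sum_{i\le s}\min\{R'_i,n\}\ge n$. Hence
$$1-(1-\Pr(R\ge n))^s\le\Pr(T\le s)\le sE[\min\{R,n\}]/n,$$
and $\Pr(T\le s)=\Theta(\min\{1,sn^{-\sigma}\})$. Therefore $E[1/T]=\sum_{s\ge1}\Pr(T\le s)/(s(s+1))=\Theta(n^{-\sigma}\ln n)$, and (a) applies. \qed

\section{Proof of Lemma \ref{lem:gt}}\label{app:gt}
Expanding the square of $e_t=\sum_x\big(I(c_x=1)/t-p_xI(c_x=0)\big)$ gives
$$tE[e_t^2]=\sum_x\big[p_x(1-p_x)^{t-1}+tp_x^2(1-p_x)^t\big]+\sum_{x\ne y}p_xp_y(1-p_x-p_y)^{t-2}\big[t(p_x+p_y)^2-1\big].$$
Let $m_j\triangleq\sum_xp_x\Pr(\text{Poi}(tp_x)=j-1)$. For fixed $i$ and $j$, the difference $\Pr(\text{Bin}(t-i,p)=j)-\Pr(\text{Poi}(tp)=j)$ tends to $0$ uniformly in $p\in[0,1]$. Also $\max_pp^2(1-p)^{t-2}=O(t^{-2})$ and $\sum_xp_x^2e^{-2tp_x}=O(1/t)$. Hence
$$tE[e_t^2]=m_1+m_2-m_1^2+o(1),\qquad E[jf_j]=m_j+o(1).$$
Changing one input changes $\phi_j$ by at most $2$, so $\Var(f_j)\le2/t$ by the Efron--Stein inequality. Thus, for fixed $j$ and uniformly in $\bp$,
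\begin{equation}
E|jf_j-m_j|\to0. \label{eq:lln}
\end{equation}
The first claim follows.

For the second, fix an integer $k_0\ge1$. For all $\lambda,y\ge0$,
$$(1+\lambda-y)e^{-\lambda}\le e^{-y}\Pr(\text{Poi}(\lambda)<k_0)+2/\sqrt{k_0}.$$
For $\lambda\le\sqrt{k_0}$, this follows from $1+\lambda-y\le e^{\lambda-y}$ and Markov's inequality. For larger $\lambda$, it follows from $(1+\lambda)e^{-\lambda}\le2/\lambda$. Setting $\lambda=tp_x$ and averaging with weights $p_x$,
$$m_2\le(y-1)m_1+e^{-y}\sum_{j\le k_0}m_j+2/\sqrt{k_0}\qquad\text{for all }y\ge0.$$
Take $y=\min\{\ln(1/r),k_0\}$, for which $(y-1)f_1+e^{-y}g\le gr\ln(1/r)+e^{-k_0}$. On $\{k\ge k_0\}$ we have $\sum_{j\le k_0}jf_j\le g$. Since $y$ is bounded, \eqref{eq:lln} gives
$$E[\Delta\,I(k\ge k_0)]\le e^{-k_0}+2/\sqrt{k_0}+o(1).$$
On $\{k<k_0\}$ we have $\Delta\le2D/t\le2e^{k_0}/t$. Let $t\to\infty$ and then $k_0\to\infty$. \qed

\section{Proof of Lemma \ref{lem:ideal}}\label{app:ideal}
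The light inputs occupy a uniformly random $G$-subset of the $t$ positions. So the $G-1$ ideal gaps and the two end segments form a uniformly random composition of $t-G$ into $G+1$ nonnegative parts. Any $d$ specified gaps take specified sizes with sum $s\le t-G$ with probability
\begin{equation}
w_d(s)=\binom{t-s-d}{G-d}\Big/\binom tG=\frac{(G)_d}{(t)_d}\,\frac{(t-G)_s}{(t-d)_s}\le g^d\Big(\frac{t-G}{t-d}\Big)^s. \label{eq:w}
\end{equation}
The singleton clocks are independent of each other and of all the $H_j$ and $W_j$.

\emph{1) Means.} Given the gap sizes, $S_{ijl}$ has mean $1/(1+H_j+H_l)$. Given the sum $H_j+H_l=s$ and all other gap sizes, $H_j$ is uniform on $\{0,\ldots,s\}$, so $A_j$ also has mean $1/(1+s)$. In the expectation of a product, we may therefore replace $S_{ijl}$ by $A_j$ if no other factor involves singleton $i$ or gaps $j,l$. In particular $E_c[S_{ijl}]=E_c[A_j]=g$, and
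$$E_c[\tM_1]=f_1\frac{G(G-1)}{N^2},\qquad E_c[\tM_2]=f_1\frac{G(G-1)(G-2)}{N^3}.$$
Both fractions lie between $1-(3b+3)/N$ and $1$, and $f_1\le N/t$. This proves the bias bound.

\emph{2) Covariances.} As for $U$-statistics \cite{Hoeffding48}, we sort pairs of indicators by the indices they share. If they share none, the replacement rule shows that their covariance is exactly
\begin{equation}
w_2(0)-g^2=-gh/(t-1)\le-gh/t. \label{eq:neg}
\end{equation}
Every covariance is at most $g$, and $\Var_c(A_j)=gh$.

For the other pairs sharing exactly one index, we compare with independent geometric gaps, in the manner of \cite{Diaconis87}. Suppose first that the $H_j$ were i.i.d.\ with $\Pr(H_j=s)=gh^s$, $s\ge0$. Then $\Pr(W_j>v)=\pi(v)\triangleq g/(g+hv)$ for $v\in[0,1]$. With all displayed indices distinct,
\begin{align*}
E[A_jS_{ijl}]&=g\int_0^1\pi(v)\,dv=\frac{g^2}h\ln\frac1g=g(g+\gamma_1),\\
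E[S_{ijl}S_{ij'l'}]&=\int_0^1\pi(v)^4\,dv=\frac{g(1+g+g^2)}3=g(g+\gamma_2),\\
E[S_{ijl}S_{i'jl'}]&=2\int_0^1\pi(v)^2\int_0^v\pi(v')\,dv'\,dv=\frac{2g^2}{h^2}\Big(h-g\ln\frac1g\Big)=g(g+\gamma_3).
\end{align*}
Here, using $\ln(1/g)=\sum_{m\ge1}h^m/m$,
\begin{equation}
\gamma_1=g\sum_{m\ge1}\frac{h^m}{m+1},\qquad\gamma_2=\frac{h^2}3,\qquad\gamma_3=g\sum_{m\ge1}\frac{2h^m}{(m+1)(m+2)}. \label{eq:gam}
\end{equation}
These functions of $g$ extend continuously to $[0,1]$.

Return to the true law, with $G\ge5$, and put $g'=(G-4)/t$. For $d\le4$, \eqref{eq:w} gives
$$w_d(s)\le\Big(\frac G{G-4}\Big)^4(g')^d(1-g')^s.$$
Each of the three expectations is thus at most $(G/(G-4))^4$ times its geometric value at $g'$. Now $0\le g-g'\le4/G$, and the $\gamma_i$ are uniformly continuous. So the three true covariances are at most $g(\gamma_i+o(1))$, $i=1,2,3$, where $o(1)\to0$ as $G\to\infty$, uniformly in $t$.

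\emph{3) Summation.} In $\Cov_c(A,S)$, there are $\phi_1G^3+O(G^3)$ pairs sharing nothing and $2\phi_1G^2+O(G^2)$ pairs sharing a gap. In $\Var_c(S)$, there are $\phi_1^2G^4+O(G^5)$ pairs sharing nothing, $\phi_1G^4+O(G^4)$ sharing only the singleton, and $4\phi_1^2G^3+O(G^4)$ sharing only one gap. There are $O(G^4)$ other pairs. Using $tg=G$ and $\phi_1=rG$,
\begin{align*}
t\Var_c(\phi_1A)&\le G^4\big[r^2(h-gh)+\eta(G)\big],\\
t\Cov_c(\phi_1A,S)&\le G^5\big[r^2(2\gamma_1-gh)+\eta(G)\big],\\
t\Var_c(S)&\le G^6\big[r^2(4\gamma_3-gh)+r\gamma_2+\eta(G)\big],
\end{align*}
where $\eta\ge0$ is bounded and $\eta(G)\to0$ as $G\to\infty$. For $G\le4$ these hold because every covariance is at most $g$.

By \eqref{eq:gam}, $2\gamma_1\ge gh$ and $4\gamma_3\ge gh$, so all the main terms are nonnegative. We divide by $N^4$, $N^5$, $N^6$ and use $G\le N$ in the main terms. The remainders are at most $\sup_G\eta(G)G/(G+b)$, which tends to $0$ as $D\to\infty$. This proves the bound for $\tM_1$, and gives
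$$t\Var_c(\tM)\le r^2\big(h/4+\gamma_1+\gamma_3-gh\big)+rh^2/12+o(1).$$
Finally, for $h<1$ we have $\gamma_1+\gamma_3=(1-h)\sum_{m\ge1}\frac{m+4}{(m+1)(m+2)}h^m$. Collecting powers of $h$ gives $h/4+\gamma_1+\gamma_3=u(h)$, and this extends to $h=1$ by continuity. \qed

\section{Proof of Lemma \ref{lem:close}}\label{app:close}
All implied constants in this proof are absolute. Treat the $t$ inputs as distinct tokens in uniformly random order. Take $m$ distinct ordered pairs of tokens, and consider the event that in each pair the second token directly follows the first. This event is either impossible or has probability $1/(t)_m$, as one sees by gluing the pairs. For fixed $m$ the probability is thus $O(t^{-m})$. The union bounds below use this fact and $D\le t$.

\emph{1) Frequent letters are not rare.} Call a letter, and each of its inputs, \emph{moderate} if $1\le c_x\le2k+2$. Let $B_0$ be the event that some rare letter is not moderate. For $D\ge10$ we have $D-1\ge2k+3$. So a letter with count $c\ge2k+3$ also has $t-c\ge2k+3$. By Vandermonde's identity, it has exactly $j\le k$ runs with probability
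$$\binom{c-1}{j-1}\binom{t-c+1}j\Big/\binom tc\le\binom t{2k-1}\Big/\binom t{2k+3}=O(k^4/t^4).$$
Summing over $j$ and over the letters,
\begin{equation}
\Pr\nolimits_c(B_0)=O(k^5/t^3). \label{eq:B0}
\end{equation}

\emph{2) Merges are few.} A \emph{merge} is a pair of adjacent inputs with the same letter. Let $J$ be the number of merges of moderate letters. There are $O(k^2D)$ candidate pairs of tokens, so $E_c[(J)_m]=O(k^{2m}D/t)$ for $1\le m\le40$. Hence $E_c[J^{40}]=O(k^{80}D/t)$, and
\begin{equation}
\Pr\nolimits_c(J\ge1)=O(k^2D/t),\qquad\Pr\nolimits_c(J>D^{1/20})=O(k^{80}/(Dt)). \label{eq:J}
\end{equation}
All the estimators lie in $[0,1]$. By \eqref{eq:B0} and \eqref{eq:J}, we may restrict to the event $\Omega\triangleq B_0^c\cap\{J\le D^{1/20}\}$.

\emph{3) Changes in $\widehat\phi$, $\widehat A$ and $\cI$.} Let $B_1$ be the union of the following events, each listed with a bound on its probability.
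\begin{enumerate}
\item[(i)] The last input is a singleton: $G/t$.
\item[(ii)] A light letter has a merge: $kG/t$.
\item[(iii)] A moderate letter has two merges: $O(Dk^4/t^2)$.
\item[(iv)] A moderate letter has a merge, and one of its inputs is adjacent to a light input of another letter: $O(Dk^3G/t^2)$.
\item[(v)] Two moderate letters each have a merge, and an input of one is adjacent to an input of the other: $O(D^2k^6/t^3)$.
\end{enumerate}
Therefore
\begin{equation}
\Pr\nolimits_c(B_1)=O(k^6N/t). \label{eq:B1}
\end{equation}
Outside $B_0\cup B_1$, every light input is a rare run by itself. Any other rare letter has exactly one merge, hence count $k+1$ and $k\ge2$ runs, so it is not single. None of its runs is adjacent to another rare run, as (iv) and (v) fail. Thus, outside $B_0\cup B_1$, we have $\widehat\phi=\phi_1$ and $\widehat A=A$, and $\cI$ is the set of singletons.

\emph{4) Size of the changes.} For $v\in[0,1]$, let $Z(v)$ and $\widehat Z(v)$ be the numbers of ideal gaps and of gaps with clock above $v$. Then $A=Z(1)$ and $\widehat A=\widehat Z(1)$.

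Take as separators the light inputs whose letter has no merge. On $\Omega$, we obtain the ideal gaps by adding at most $kJ$ light inputs as separators. We obtain the actual gaps by adding at most $kJ$ rare runs instead. Each addition destroys at most one gap and creates at most two. Hence
$$|\widehat Z(v)-Z(v)|\le4kJ,\qquad|\widehat G-G|\le kJ,\qquad|\widehat\phi-\phi_1|\le J,$$
and $\cI$ differs from the set of singletons in at most $J+1$ elements. For large $D$, all four bounds are at most $a\triangleq D^{1/10}$. Since $a=o(N)$, we have $\widehat N/N=1+O(a/N)$. Together with step 3, this gives on $\Omega$
\begin{equation}
|\hM_1-\tM_1|=O(a/N)\,\big(I(B_1)+\tM_1\big). \label{eq:d1}
\end{equation}

For a singleton $i$, put $Z_i=Z(U_i)$ and $\widehat Z_i=\widehat Z(U_i)$. Then $S=\sum_iZ_i(Z_i-1)$, and a singleton in $\cI$ contributes $\widehat Z_i(\widehat Z_i-1)$ to $\widehat S$. We have
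$$|\widehat Z_i(\widehat Z_i-1)-Z_i(Z_i-1)|\le a(2Z_i+a)\,I(J\ge1).$$
Since $Z_i\le1+\sqrt{Z_i(Z_i-1)}$, the Cauchy--Schwarz inequality gives $\sum_iZ_i\le N+\sqrt{NS}$. The indices $i$ that occur in only one of $S$ and $\widehat S$ contribute $O(aN^2)I(B_1)$. So on $\Omega$
\begin{equation}
|\hM_2^\circ-\tM_2|=O(a/N)\,\Big(I(B_1)+\tM_2^{1/2}\Big)+O(a^2/N^2)\,I(J\ge1). \label{eq:d2}
\end{equation}

By Lemma \ref{lem:ideal}, $E_c[\tM_i^2]\le E_c[\tM_i]\le N/t$. Square \eqref{eq:d1} and \eqref{eq:d2}, and use \eqref{eq:J}, \eqref{eq:B1} and $N\ge D^{2/5}$. In both cases, $t$ times the second moment on $\Omega$ is
$$O\big(a^2k^6/N+a^4k^2D/N^4\big)=O(k^6D^{-1/5}),$$
which tends to $0$. \qed

\section{Proof of Lemma \ref{lem:few}}\label{app:few}
The claim is trivial for $D<10$, so let $D\ge10$. Implied constants may now depend on $D$. We keep the terms of Appendix \ref{app:close}, and note that there are $O(1)$ moderate inputs. We first show that, outside an event of probability $O(t^{-3/2})$,
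\begin{equation}
\hM_1\le\tM_1,\qquad\hM_2^\circ\le\tM_2,\qquad\hM_1\hM_2^\circ=0. \label{eq:few}
\end{equation}
Discard $B_0$, using \eqref{eq:B0}. If no two moderate inputs are adjacent, the rare runs are exactly the light inputs and $\hM_1=0$. Then \eqref{eq:few} holds.

Now suppose that some two moderate inputs are adjacent, which has probability $O(1/t)$. Discard the event that, in addition, a different pair of moderate inputs is within distance $\sqrt t$. This has probability $O(t^{-3/2})$. All but one of the stretches between consecutive moderate inputs now contain at least $\sqrt t-1$ inputs. Discard also the event that some moderate input has a smaller clock than one of these long stretches. Its conditional probability is $O(t^{-1/2})$, so it too costs $O(t^{-3/2})$.

On what remains, at most one gap is empty, and every other gap contains a long stretch. No single run then beats two gaps, so $\hM_2^\circ=0$. If the adjacent inputs have the same letter, then $\hM_1=0$. Otherwise $J=0$ and $\hM_1=\tM_1$. This proves \eqref{eq:few}.

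The claim on the means follows, since $E_c[\tM_i]\le f_1\le D/t$. By \eqref{eq:few}, it remains to show that $tE_c[\tM_i^2]\le1+o(1)$ for $i=1,2$. By \eqref{eq:neg}, $E_c[A^2]\le Gg+G^2g^2$, so
$$tE_c[\tM_1^2]\le\phi_1^2G^2/N^4+O(1/t)\le1+O(1/t).$$
In $E_c[S^2]$, the pairs with the same singleton contribute at most $\phi_1G^4g\le N^6/t$. For different singletons, put $Q_{jl}=\min\{W_j,W_l,1\}$. By the Cauchy--Schwarz inequality and \eqref{eq:w},
$$E_c[S_{ijl}S_{i'j'l'}]=E_c[Q_{jl}Q_{j'l'}]\le E_c[Q_{jl}^2]=\sum_{s=0}^{t-G}\frac{2(s+1)w_2(s)}{(s+1)(s+2)}\le2g^2\ln(t+2).$$
There are $O(1)$ such pairs and $g=O(1/t)$, so $tE_c[\tM_2^2]\le1+O(t^{-1}\ln t)$. \qed

\section{Proof of Lemma \ref{lem:ineq}}\label{app:ineq}
Put $z=r^2$. We have $\kappa(r)\le\min\{K,1-z\}$ and $r\le(1+z)/2$. So the left side is at most
$$\Psi(z)\triangleq(1-h)\min\{K,1-z\}+z\,u(h)+(1+z)h^2/24.$$
As $u=h/4+\gamma_1+\gamma_3\ge0$, the function $\Psi$ is nondecreasing on $[0,1-K]$. It is linear on $[1-K,1]$, so it suffices to check these two endpoints. Using $u(h)\le13h/12$ and $K>0.6$,
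$$\Psi(1-K)\le(1-h)K+\Big(0.4\cdot\frac{13}{12}+\frac1{12}\Big)h\le K.$$
Dropping the terms with $m\ge6$ from \eqref{eq:u},
$$\Psi(1)=u(h)+\frac{h^2}{12}\le P(h)\triangleq\frac{13}{12}h-\frac14h^2-\frac3{20}h^3-\frac1{12}h^4-\frac{11}{210}h^5.$$
The polynomial $P$ is concave on $[0,1]$, with $P(5/6)<0.582$ and $0<P'(5/6)<0.036$. Its tangent at $5/6$ gives $P(h)<0.588<K$. \qed

\section{Proof of Lemma \ref{lem:incr}}\label{app:incr}
Let $\xi_j\triangleq je_j=\phi_1(Y^j)-jM_0(Y^j)$. In this proof $c_x$ denotes the count in $Y^j$. With $y=Y_{j+1}$,
$$\xi_{j+1}-\xi_j=I(c_y=0)-I(c_y=1)-M_0(Y^j)+(j+1)p_yI(c_y=0).$$
This increment has second moment $O(1)$, because $(j+1)^2\sum_xp_x^3(1-p_x)^j=O(1)$. Its conditional mean given $Y^j$ is
$$d_j=(j+1)\sum_xp_x^2I(c_x=0)+\sum_xp_xI(c_x=0)-\sum_xp_xI(c_x\le1),$$
and $E[d_j]=\sum_xp_x^2(1-p_x)^{j-1}(1-(j+1)p_x)=O(1/j)$.

Multinomial counts are negatively associated \cite{JoagDev83}. In particular, nonincreasing functions of two different counts have nonpositive covariance. Applying this to each of the three sums in $d_j$,
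$$\Var(d_j)\le3(j+1)^2\sum_xp_x^4(1-p_x)^j+6\sum_xp_x^2\Pr(c_x\le1)=O(1/j).$$
Thus $\|d_j\|_2=O(j^{-1/2})$. The martingale differences $\xi_{j+1}-\xi_j-d_j$ are orthogonal, so for $s\ge t/2$,
$$\|\xi_t-\xi_s\|_2=O\big(\sqrt{t-s}+(t-s)/\sqrt s\,\big)=O(\sqrt{t-s}\,).$$
Finally, $t(e_t-e_s)=\xi_t-\xi_s-(t-s)e_s$, and $\|e_s\|_2=O(s^{-1/2})$ by Lemma \ref{lem:gt}. Hence $t\|e_t-e_s\|_2=O(\sqrt{t-s}\,)$. \qed

\end{document}
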